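# A SHORT PROOF OF THE SECOND-ORDER SUFFICIENT CONDITIONS FOR ℓ-STABLE DATA

Claude

*Autonomous unpublished manuscript*

Ginchev's second-order sufficient conditions for finite-dimensional constrained vector problems with ℓ-stable data are proved directly from the definition of ℓ-stability. No earlier result on the continuity or differentiability of ℓ-stable functions is used. The Lagrange multiplier equation is understood as an identity between linear forms, which is how the original proof applies it. An example shows that the theorem is false if this equation is imposed only in the direction under test.

*2000 Mathematics Subject Classification:* 90C29, 90C30, 90C46, 49J52.
*Key words:* ℓ-stability, isolated minimizers, Dini derivatives, vector optimization.

**1. Introduction.** The subject of this note is the problem

$$\min\nolimits_C f(x),\qquad g(x)\in -K, \tag{1}$$

with data $f:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$, and with pointed closed convex cones $C\subset\mathbb R^m$ and $K\subset\mathbb R^p$. Ginchev, Guerraggio and Rocca [9] gave second-order conditions for (1) when the data are $C^{1,1}$. Bednařík and Pastor [1] introduced the wider class of ℓ-stable functions for scalar unconstrained problems. Ginchev [7, Theorem 5] then obtained sufficient conditions for (1) with ℓ-stable data. Further developments are found in [3], [8], [11] and the survey [6].

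The proof in [7] rests on a chain of results. An ℓ-stable scalar function is continuous near the reference point [2]. It is therefore Lipschitz near that point and differentiable at it [1]. These properties are carried over to vector functions, and Diewert's mean value theorem [5] then yields a second-order estimate. Ivanov [10] obtains short proofs of optimality conditions by using derivatives of Hadamard type, but his treatment of scalar ℓ-stable functions [10, Section 5] again relies on the differentiability theorem of [1] and on Diewert's theorem.

Two observations make this chain unnecessary. First, finiteness of the backward lower derivative is enough for a two-sided mean value inequality, so continuity need not be established beforehand. Second, the derivative can be defined from the coordinate directions alone, so that it is linear by construction. Together they give a single estimate, from which the optimality conditions follow by one expansion. Apart from elementary analysis, we use only the bipolar theorem: $M''=M$ for every closed convex cone $M$ in a Euclidean space.

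The ingredients have classical origins. Theorem 1 is a variant of the monotonicity theorems for Dini derivatives, such as Zygmund's lemma (see [4] for this subject). The broken line in Theorem 2 comes from the textbook proof that continuous partial derivatives imply differentiability. The conclusion of Theorem 2 is essentially that of [7, Theorems 2 and 3], and the compactness argument in Theorem 3 is the customary one [7], [9], [10]. Our contribution is the shorter route to these results.

One point in the statement of [7, Theorem 5] needs correction. Its multiplier equation is printed for a single direction, whereas its proof applies the equation in other directions as well. Read literally, the statement is false, as the Example in Section 3 shows. We prove it with the equation holding in all directions.

**2. Basic notions and a mean value estimate.** All norms are Euclidean, $S$ is the unit sphere of $\mathbb R^n$, and $B(x,r)$ is a closed ball. For a cone $M\subset\mathbb R^q$ put

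$$M'=\{\zeta\mid\langle\zeta,y\rangle\ge0\ \text{ for all } y\in M\},\qquad \Gamma_{M'}=\{\zeta\in M'\mid\|\zeta\|=1\}.$$

A point $x^0$ is *feasible* if $g(x^0)\in-K$. For such a point put

$$K'[-g(x^0)]=\{\eta\in K'\mid\langle\eta,g(x^0)\rangle=0\},\qquad K[-g(x^0)]=\big(K'[-g(x^0)]\big)'.$$

Let $d$ denote the distance from a point to a set, and let $D(y,-C)=d(y,-C)-d(y,\mathbb R^m\setminus(-C))$ be the oriented distance. A feasible point $x^0$ is an *i-minimizer of order two* if, for some $\gamma>0$,

$$D(f(x)-f(x^0),-C)\ge\gamma\|x-x^0\|^2\quad\text{for all feasible } x \text{ near } x^0 .$$

We have $D(0,-C)=0$, since $C$ is pointed, and $d(y,-C)=\max\{D(y,-C),0\}$. Also $\langle\xi,y\rangle\le\langle\xi,y+c\rangle\le\|\xi\|\,\|y+c\|$ for $\xi\in C'$ and $c\in C$. Hence

$$\langle\xi,y\rangle\le\|\xi\|\max\{D(y,-C),0\}\qquad(\xi\in C'). \tag{2}$$

For a real function $\varphi$ write $\varphi^\ell(y,u)=\liminf_{t\to0^+}\big(\varphi(y+tu)-\varphi(y)\big)/t$.

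**Definition 1** ([1], [7]). *A function $\Phi:\mathbb R^n\to\mathbb R^q$ is ℓ-stable at $x$ if there are a pointed closed convex cone $M\subset\mathbb R^q$, a neighbourhood $U$ of $x$ and $\kappa>0$ such that the functions $\Phi_\zeta=\langle\zeta,\Phi(\cdot)\rangle$ satisfy*

$$|\Phi^\ell_\zeta(y,u)-\Phi^\ell_\zeta(x,u)|\le\kappa\|y-x\|\qquad(\zeta\in\Gamma_{M'},\ y\in U,\ u\in S). \tag{3}$$

As usual, (3) includes the finiteness of the derivatives in it. No continuity is assumed.

**Definition 2** (see [7], [9]). *Let $\Phi$ be Fréchet differentiable at $x$. The second-order Dini derivative $\Phi''_u(x)$ is the set of all limits of*

$$\frac{2}{t_k^2}\big(\Phi(x+t_ku)-\Phi(x)-t_k\Phi'(x)u\big)$$

*along sequences $t_k\to0^+$.*

**Theorem 1** (Mean value inequality). *Let $h:\mathbb R\to\mathbb R$ and $T\ge0$. If $h^\ell(t,-1)$ is finite and $|h^\ell(t,1)|\le\varepsilon$ for every $t\in[0,T]$, then $|h(T)-h(0)|\le\varepsilon T$.*

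**Proof.** Assume $h(0)=0$ and fix $\beta>\varepsilon$. Since $h^\ell(t,-1)$ is finite,

$$\liminf_{s\to t^-}h(s)=h(t)\qquad(0<t\le T). \tag{4}$$

Consider the following sets, both of which contain $0$:

$$E_1=\{t\in[0,T]\mid h(t)\le\beta t\},\qquad E_2=\{t\in[0,T]\mid h(s)\ge-\beta s\ \text{ for all } s\in[0,t]\}.$$

By (4), each contains its supremum. Neither has a largest element $t<T$. Indeed, $h^\ell(t,1)<\beta$ gives $h(s)<h(t)+\beta(s-t)$ for some $s\in(t,T]$, while $h^\ell(t,1)>-\beta$ gives $h(s)>h(t)-\beta(s-t)$ for all $s>t$ close to $t$. Thus $T\in E_1\cap E_2$, so $|h(T)|\le\beta T$. Let $\beta\to\varepsilon$. □

**Theorem 2.** *Let $\Phi:\mathbb R^n\to\mathbb R^q$ be ℓ-stable at $x$. There are a linear map $A$ and constants $L,\delta>0$ such that*

$$\|\Phi(b)-\Phi(a)-A(b-a)\|\le Lr\|b-a\|\qquad(a,b\in B(x,r),\ 0<r\le\delta). \tag{5}$$

*In particular, $\Phi$ is Fréchet differentiable at $x$ and $\Phi'(x)=A$.*

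**Proof.** Choose $\delta$ with $B(x,2\delta)\subset U$, and let $e^1,\dots,e^n$ be the standard basis of $\mathbb R^n$. For $\zeta\in\Gamma_{M'}$ put

$$l_\zeta(y)=\sum_{i=1}^n\Phi^\ell_\zeta(x,e^i)\,y_i,\qquad \psi=\Phi_\zeta-l_\zeta .$$

Let $0<r\le\delta$. By (3), on $B(x,2r)$ the derivatives $\psi^\ell(\cdot,-e^i)$ are finite and $|\psi^\ell(\cdot,e^i)|\le2\kappa r$.

Join $a,b\in B(x,r)$ by the broken line that changes one coordinate at a time. Each vertex $v$ satisfies $\|v-x\|^2\le\|a-x\|^2+\|b-x\|^2$, so the line lies in $B(x,2r)$. Apply Theorem 1 to $\psi$ on the $i$-th edge, oriented in the direction $e^i$, and sum over $i$:

$$|\psi(b)-\psi(a)|\le2\kappa r\sum_{i=1}^n|b_i-a_i|\le2\kappa\sqrt n\,r\|b-a\|. \tag{6}$$

A vector orthogonal to $M'$ lies in $M''\cap(-M'')=M\cap(-M)=\{0\}$. Hence $\Gamma_{M'}$ contains a basis $\zeta^1,\dots,\zeta^q$ of $\mathbb R^q$. Define $A$ by $\langle\zeta^j,Ay\rangle=l_{\zeta^j}(y)$ for $j=1,\dots,q$. Since $\max_j|\langle\zeta^j,\cdot\rangle|$ is a norm on $\mathbb R^q$, the inequalities (6) for $\zeta^1,\dots,\zeta^q$ give (5). The last assertion is the case $a=x$, $r=\|b-x\|$. □

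**3. Optimality conditions.** Fix a feasible point $x^0$ and put

$$F=(f,g),\qquad P=C'\times K'[-g(x^0)].$$

Since $C''=C$, we have $P'=C\times K[-g(x^0)]$.

**Theorem 3** (Sufficient conditions). *Let $x^0$ be feasible for (1), and let $f$ and $g$ be ℓ-stable at $x^0$. Assume that every $u\in\mathbb R^n\setminus\{0\}$ satisfies at least one of the following conditions.*

$\mathbb S'$: $\ (f'(x^0)u,\,g'(x^0)u)\notin-\big(C\times K[-g(x^0)]\big)$.

$\mathbb S''$: *For every $(y,z)\in(f,g)''_u(x^0)$ there is $(\xi,\eta)\in P$ such that $\langle\xi,y\rangle+\langle\eta,z\rangle>0$ and*

$$\langle\xi,f'(x^0)v\rangle+\langle\eta,g'(x^0)v\rangle=0\quad\text{for all } v\in\mathbb R^n. \tag{7}$$

*Then $x^0$ is an i-minimizer of order two for (1).*

**Proof.** By Theorem 2 applied to $f$ and to $g$, the map $F$ satisfies (5) at $x^0$ with $A=F'(x^0)$.

If the conclusion fails, there are feasible points $x^k=x^0+t_ku^k$, with $0<t_k\le\delta$, $t_k\to0$ and $u^k\in S$, such that $D(f(x^k)-f(x^0),-C)<t_k^2/k$. For $\lambda=(\xi,\eta)\in P$ we have $\langle\eta,g(x^k)-g(x^0)\rangle=\langle\eta,g(x^k)\rangle\le0$. Together with (2), this gives

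$$\langle\lambda,F(x^k)-F(x^0)\rangle\le\|\xi\|\,t_k^2/k. \tag{8}$$

Pass to a subsequence along which $u^k\to u\in S$. By (5), the vectors

$$w^k=\frac2{t_k^2}\big(F(x^0+t_ku)-F(x^0)-t_kAu\big)$$

satisfy $\|w^k\|\le2L$, so we may also assume that $w^k\to w\in F''_u(x^0)$. Again by (5),

$$\|F(x^k)-F(x^0+t_ku)-t_kA(u^k-u)\|\le Lt_k^2\|u^k-u\|=o(t_k^2).$$

Therefore $F(x^k)-F(x^0)=t_kAu^k+\tfrac12t_k^2w+o(t_k^2)$, and (8) becomes

$$\langle\lambda,Au^k\rangle+\tfrac12t_k\langle\lambda,w\rangle\le o(t_k)\qquad\text{for each }\lambda\in P. \tag{9}$$

In the limit, $\langle\lambda,Au\rangle\le0$ for all $\lambda\in P$. This means $Au\in-P'$, so $\mathbb S'$ fails at $u$. If $\lambda\in P$ satisfies (7), the first term of (9) vanishes, and division by $t_k$ gives $\langle\lambda,w\rangle\le0$. So $\mathbb S''$ fails at $u$ as well, a contradiction. □

In [7], condition $\mathbb S''$ also requires that $(\xi,\eta)\ne0$ and that $-F'(x^0)u$ lie in $C\times K[-g(x^0)]$ but not in its interior. These requirements were not needed above. The cones in Definition 1 may be $C$ and $K$, as in [7, Theorem 5], or any other pointed closed convex cones, so the closing remark of [7] is covered too.

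It remains to justify the form of (7). In [7] this equation is printed for $v=u$ only, although the last step of the proof there uses it for $v=u^k$. The printed form is not sufficient, even for polynomial data.

**Example.** Let $n=2$, $m=p=1$, $C=K=\mathbb R_+$, $x^0=0$, and

$$f(x)=x_2+x_1^2,\qquad g(x)=-x_2-2x_1^2 .$$

Then $P=P'=\mathbb R^2_+$ and $F'(0)u=(u_2,-u_2)$, so $\mathbb S'$ holds whenever $u_2\ne0$. If $u=(u_1,0)\neq0$, then $F'(0)u=(0,0)$ lies on the boundary of $-P'$, and $F''_u(0)=\{(2u_1^2,-4u_1^2)\}$. The nonzero multiplier $(\xi,\eta)=(1,0)$ satisfies (7) for $v=u$ and gives $\langle\xi,y\rangle+\langle\eta,z\rangle=2u_1^2>0$. Thus all the printed hypotheses hold. However, the points $(s,-2s^2)$ are feasible and $f(s,-2s^2)=-s^2$, so $x^0$ is not even a local minimizer.
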